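# Sharp Exponential Bounds for Programs with Linear Complementarity Constraints of KKT Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex function of $z$ over a compact convex set, subject to $p$ linear complementarity constraints. The multipliers satisfy at most $\kappa p$ linear equations, in which $z$ enters through a matrix of rank at most $\rho p$. For an explicit exponent $\gamma=\gamma(\kappa,\rho)$, we show that $O(p^42^{\gamma p})$ convex programs solve the problem exactly. The same number of possibly overlapping rectangles makes the relaxation of Thoai, Yamamoto and Yoshise arbitrarily accurate. Conversely, for every $\eta>0$ and a small enough constant tolerance, we construct linear instances on which their method needs $2^{(\gamma-\eta)p}$ subproblems under every division rule. Under the Strong Exponential Time Hypothesis, no algorithm has an exponent below $\gamma$. The base $2^\gamma$ equals $2$ exactly when $\kappa\ge 1/2$ and $\rho\ge 1/6$.

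## 1. Introduction

A convex program with $p$ additional complementarity constraints splits into $2^p$ convex programs. Thoai, Yamamoto and Yoshise [13] proposed a branch and bound method, called (GOA), which instead divides the space of slack vectors into polytopes. They proved convergence for exhaustive divisions, but gave no bound on the number of subproblems. Their model lets the multipliers $\lambda$ be coupled with the variables $z$, whereas the equations for $\lambda$ in their test problems do not contain $z$. We ask how few subproblems can suffice, and how the answer depends on this coupling.

Enumeration of lower-level bases is a classical method for linear bilevel programs [2, 4]; see also [1]. It is polynomial for a fixed number of follower variables, and W[P]-completeness in this parameter is proved in [15]. NP-completeness with one leader variable, also for a pricing problem, is proved in [12]. Optimality certificates built from partial complementarity patterns are generated in [6]. These results do not identify the best base of the exponential.

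This article determines that base when the multipliers satisfy $k\le\kappa p$ linear equations, $z$ enters them with rank $r\le\rho p$, and the convex objective depends on $z$ only. We give matching upper and lower bounds on the exponent for two quantities:

- the number of polytopes needed to certify near-optimality with the relaxation of [13], when overlaps are allowed;
- the running time on linear instances, where the lower bound assumes the Strong Exponential Time Hypothesis (SETH).

For $\kappa\ge1/2$, the base rises from the golden ratio at $\rho=0$ to $2$ at $\rho=1/6$. Thus a leader who controls $p/6$ directions of the follower's cost vector can force the growth rate of complete enumeration, and no smaller fraction suffices.

When $\rho=0$, the multipliers range over a fixed polyhedron whose vertices can be listed. The main work concerns $\rho>0$, where two difficulties appear. First, neighboring complementarity patterns meet, so a product construction has unwanted feasible points. We remove them with a few equations shared among many blocks. Second, a single rectangle must serve many active sets at once. We find such rectangles by a fixed point argument.

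Several tools are borrowed. Faces are counted by McMullen's theorem [10], and cyclic polytopes were used to produce many complementary solutions in [11]. We also use the Lovász extension [9], the midpoint argument of [3, 5], and the grouping of Boolean variables as in [8]. Geometric weights are a standard device in lexicographic optimization; see, e.g., [12].

Section 2 defines the problem and the exponent. Sections 3 and 4 prove the upper bounds, and Section 5 proves the lower bounds. Section 6 gives an example and numerical values.

## 2. Problem Formulation

We consider

$$
(PC)\qquad
\begin{aligned}
\min\quad & f(z)\\
\text{s.t.}\quad & z\in Z,\quad Ez+C\lambda+q=0,\\
& w(z)\ge0,\quad \lambda\ge0,\quad \lambda^\top w(z)=0.
\end{aligned}
$$

Here $Z$ is compact and convex, $f$ is continuous and convex, $w(z)=-Bz-b\in\mathbb R^p$, $C\in\mathbb R^{k\times p}$, and $r=\operatorname{rank}E$. The optimal value is $f^*$, with $f^*=+\infty$ in the infeasible case. An instance is *linear* if $f$ is linear, $Z$ is given by linear inequalities, and all data are rational.

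As in [13], a point is *$\varepsilon$-optimal* if $f(z)\le f^*$ and it satisfies the constraints with the last one relaxed to $\lambda^\top w(z)\le\varepsilon$.

Throughout, $\kappa>0$ and $\rho\ge0$ are fixed, and $\mathcal C_p$ is the class of instances with $k\le\kappa p$ and $r\le\rho p$. We write $C_J$ for the columns of $C$ indexed by $J\subset[p]=\{1,\dots,p\}$. Logarithms have base $2$.

**Remark 2.1.** The KKT conditions of a linear or convex quadratic follower with $k$ variables and $p$ linear inequalities have this form. Conversely, every instance of (PC) is the KKT form of an optimistic bilevel program. Its follower is
$$\min_y\{(q+Ez)^\top y: C^\top y\le w(z)\},$$
and its upper-level constraints are $z\in Z$ and $y=0$.

Let $h(x,y)=(x+y)\log(x+y)-x\log x-y\log y$, with $0\log0=0$. Define

$$
(2.1)\qquad
\begin{aligned}
\gamma=\max\quad & h(\alpha,\beta)+h(\sigma,\tau)\\
\text{s.t.}\quad & \alpha+\beta+\sigma+\tau=1,\quad \beta\le\sigma+\tau,\\
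& \sigma\le\rho,\quad \alpha+\sigma\le\kappa,\quad \alpha,\beta,\sigma,\tau\ge0 .
\end{aligned}
$$

Taking $\alpha=\beta$ small and $\sigma=0$ shows that $\gamma>0$.

Put $\bar\kappa=\min\{\kappa,1/2\}$. Enumerating all supports of size at most $\kappa p$ has exponent $h(\bar\kappa,1-\bar\kappa)$. The next result says when $\gamma$ is smaller.

**Proposition 2.2.**

(i) *We have $\gamma\le h(\bar\kappa,1-\bar\kappa)$, with equality if and only if $\rho\ge\bar\kappa(1-\bar\kappa)/(2-\bar\kappa)$. In particular, $\gamma=1$ if and only if $\kappa\ge1/2$ and $\rho\ge1/6$.*

(ii) *If $\kappa\ge1/2$ and $\rho\le1/6$, then*
$$2^\gamma=x\,(x^2-x-1)^{-\rho},$$
*where $x$ is the positive root of $(1-2\rho)x^2-(1-\rho)x-1$, and $0^0=1$.*

*Proof.* (i) By strict concavity of the binary entropy,
$$h(\alpha,\beta)+h(\sigma,\tau)\le h(\alpha+\sigma,\beta+\tau)\le h(\bar\kappa,1-\bar\kappa).$$
Equality holds throughout exactly when $(\alpha,\beta)=\theta(\bar\kappa,1-\bar\kappa)$ and $(\sigma,\tau)=(1-\theta)(\bar\kappa,1-\bar\kappa)$ for some $\theta\in[0,1]$. The constraint $\beta\le\sigma+\tau$ then reads $\theta\le1/(2-\bar\kappa)$. Hence the least possible $\sigma$ is $\bar\kappa(1-\bar\kappa)/(2-\bar\kappa)$.

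(ii) We have $(1+\sqrt5)/2\le x\le2$. The number $t=x^2-x-1$ lies in $[0,1]$ and equals $\rho x(2x-1)$. Gibbs' inequality gives
$$h(\alpha,\beta)\le\alpha\log x+\beta\log\frac{x}{x-1},\qquad h(\sigma,\tau)\le(\sigma+\tau)\log(1+t)-\sigma\log t .$$
Since $1+t=x(x-1)$, the objective is at most
$$\log x+(\sigma+\tau-\beta)\log(x-1)-\sigma\log t\le\log x-\rho\log t .$$
Equality holds at $\alpha=1/(2x-1)$, $\beta=(x-1)\alpha$, $\sigma=\rho$, $\tau=\beta-\rho$. This point is feasible because $\alpha+\sigma=(x^2-1)/(2x^2-x)\le1/2$. □

We use the Upper Bound Theorem in the following form ([10]; see [14, Chapter 8]). A simple $d$-polytope with at most $m$ facets has at most

$$
(2.2)\qquad \Phi(m,d,s)=\sum_{a=0}^{d}\binom as\binom{m-d-1+\min\{a,d-a\}}{\min\{a,d-a\}}
$$

faces of dimension $s$. For $m>d\ge2$, the polar of the cyclic $d$-polytope with $m$ vertices attains this number.

## 3. The Algorithm

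### 3.1. Candidate supports

Let $u(z)=-Ez-q$. These vectors lie in $V_0=\operatorname{range}E+\mathbb Rq$, which has dimension at most $r+1$. Put $\ell=k-\dim V_0$. To treat degenerate data, we choose $g_1,\dots,g_\ell\in\mathbb R^k$ with the following property.

> (G) For every $J\subset[p]$, if $R=V_0+\operatorname{span}C_J$ has codimension $d$, then $g_1,\dots,g_d$ form a basis of $\mathbb R^k/R$.

One may take $g_i$ to be the $(i-1)$st derivative of the curve $(1,x,\dots,x^{k-1})$ at a large integer $x$. Indeed, read a basis of $R^\perp$ as $d$ linearly independent polynomials. Then (G) asks that their Wronskian, a nonzero polynomial, not vanish at $x$. For rational data its coefficients have polynomial bit length, uniformly in $J$. Cauchy's root bound therefore supplies an $x$ of polynomial bit length.

Set $g_{\ell+1}=0$ and $V_i=V_0+\operatorname{span}\{g_1,\dots,g_i\}$. A *type* is a pair $(i,g)$ with $0\le i\le\ell$ and $g=\pm g_{i+1}$. For a given type, let
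$$\Lambda(J)=\{\lambda\in\mathbb R^p_+:\operatorname{supp}\lambda\subset J,\ C\lambda\in g+V_i\}.$$
Property (G) implies that

$$
(3.1)\qquad \Lambda(J)\ne\emptyset\ \Longrightarrow\ V_i+\operatorname{span}C_J=\mathbb R^k .
$$

A set $J$ with $\Lambda(J)\neq\emptyset$ is called *admissible* for the type if $\operatorname{cone}C_J\cap V_i\subset V_0$. It is called a *candidate* for the type if $|J|\le k-i$.

**Lemma 3.1.**

(i) *Every $J\subset[p]$ is admissible for some type.*

(ii) *Let $\lambda\ge0$ have support $J$. If $C\lambda\in V_0$ and the columns of $C_J$ are independent, then $J$ is a candidate for some type.*

(iii) *For instances in $\mathcal C_p$, the number of candidates, summed over all types, is $O(p^42^{\gamma p})$.*

*Proof.* (i) Take the largest $i$ with $\operatorname{cone}C_J\cap V_i\subset V_0$. If $i=\ell$, then $0\in\Lambda(J)$. Otherwise $\operatorname{cone}C_J$ meets $V_{i+1}\setminus V_i$. By scaling, it meets $g+V_i$ for one of the two choices of $g$.

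(ii) Take the type from (i). Suppose that $v$ is supported in $J$ and $Cv\in V_i$. Since $\lambda+\delta v\ge0$ for small $\delta>0$, admissibility gives $Cv\in V_0$. Hence $\operatorname{span}C_J$ meets $\operatorname{span}\{g_1,\dots,g_i\}$ only in $0$, and $|J|\le k-i$.

(iii) Fix a type for which $\Lambda([p])$ is nonempty. This polyhedron is defined by $\lambda\ge0$ and $e=\ell-i$ equations, and it is nondegenerate by (3.1). It is thus simple, of dimension $d=p-e$. The nonempty sets $\Lambda(J)$ are distinct faces, of dimension $s=|J|-e$. For a candidate, $s\le\dim V_0\le r+1$ and $e+s\le k$.

Impose a large upper bound on $\sum_j\lambda_j$. This gives a simple polytope with at most $p+1$ facets, so there are at most $\Phi(p+1,d,s)$ candidates for each $s$.

A largest term in (2.2) has $j:=d-a\le a$. With $s'=\max\{s-1,0\}$, this term, if nonzero, is
$$\binom as\binom{e+j}{j}\le p\binom a{s'}\binom{e+j}{j}\le p\,2^{h(e,j)+h(s',a-s')}\le p\,2^{\gamma p}.$$
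The last inequality holds because $(e,j,s',a-s')/p$ is feasible in (2.1). There are $O(p)$ terms, $O(p)$ values of $s$, and $O(p)$ types. □

### 3.2. Exact solution

For each candidate $J$, the algorithm solves the convex program obtained from (PC) by replacing complementarity with $w_J(z)=0$ and $\operatorname{supp}\lambda\subset J$. It returns the best solution found.

**Theorem 3.2.** *The algorithm solves every instance in $\mathcal C_p$, or detects infeasibility, with $O(p^42^{\gamma p})$ such programs. On linear instances its total time is $2^{\gamma p}$ times a polynomial in the input length.*

*Proof.* All solutions found are feasible for (PC). Conversely, let $(z,\lambda)$ be feasible. By Carathéodory's theorem we may shrink the support of $\lambda$, keeping $C\lambda$ fixed, until its columns are independent. This support is a candidate by Lemma 3.1(ii).

It remains to list the candidates of a type. Consider the sets $J$ with $\Lambda(J)\neq\emptyset$ and $|J|\le k-i+1$, and join two of them if they differ in one element. This graph contains the supports of all vertices and edges of $\Lambda([p])$. It is connected, because every $J$ contains the support of a vertex and the graph of a pointed polyhedron is connected. Its number of nodes is at most $p+1$ times the number of candidates. Linear programming finds one node and tests membership, so graph search lists all nodes within the stated time. □

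## 4. Relaxation Problems

Let $W\subset\mathbb R^p_+$ be a polytope containing the slack vectors of all feasible points, as do the initial polytopes of [13, Section 4.2].

For a polytope $S\subset W$ with vertices $s^i$, the relaxation $(P_1(S))$ of [13] requires $w(z)\in S$. It replaces complementarity by
$$\lambda=\sum_i\lambda^i,\qquad \lambda^i\ge0,\qquad \sum_i(s^i)^\top\lambda^i=0.$$
All terms of the last sum are nonnegative. The possible vectors $\lambda$ are therefore exactly the nonnegative vectors supported in $T(S)=\{j:\min_{w\in S}w_j=0\}$. The resulting bound is

$$
(4.1)\qquad \mu(S)=\min\{f(z):z\in Z,\ w(z)\in S,\ u(z)\in\operatorname{cone}C_{T(S)}\}.
$$

The rectangular relaxation $(P_2(S))$ of [13] has the same value.

**Theorem 4.1.** *Consider an instance in $\mathcal C_p$, a rectangle $W$, and a real number $t<f^*$. Then $W$ is the union of $O(p^42^{\gamma p})$ possibly overlapping rectangles $S$ with $\mu(S)>t$. The bound on their number does not depend on $t$.*

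For the proof, define the compact convex sets
$$K_J=\{u(z):z\in Z,\ f(z)\le t,\ w(z)\ge0,\ w_J(z)=0\}\subset V_0 .$$
They decrease as $J$ grows. Since $t<f^*$, we have $K_J\cap\operatorname{cone}C_J=\emptyset$. The point of the next lemma is that each $J$ needs only one partner $U$.

**Lemma 4.2.** *For each type there is a family of pairs $(J,U)$ of subsets of $[p]$, with distinct candidates $J$, such that*

(i) *$K_J\cap\operatorname{cone}C_U=\emptyset$ for every pair;*

(ii) *every admissible set $T$ satisfies $J\subset T\subset U$ for some pair.*

*Proof.* Let $(i,g)$ be the type, $N=\{g_1,\dots,g_i\}^\perp$, and $H=V_i^\perp\subset N$. By (3.1),

$$
(4.2)\qquad v\mapsto C_J^\top v\ \text{ is injective on } H \text{ for every admissible } J.
$$

*Step 1: choice of the pairs.* Choose a positive vector $c\in\mathbb R^p$ such that, for all $J$, we have $c_J\notin C_J^\top N$ unless $C_J^\top N=\mathbb R^J$. This only requires avoiding finitely many proper subspaces.

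Since $Z$ is compact, there is $M\ge0$ such that $c^\top\lambda\le M$ whenever $C\lambda\in u(Z)$ and the columns in the support of $\lambda$ are independent. Put
$$
\begin{aligned}
Y_J&=\{y\in N:y^\top u>M\text{ for all }u\in K_J\},\\
P_J&=\{y\in N:C_J^\top y\le c_J\},\\
L_J&=\{y\in N:C_J^\top y=c_J\}.
\end{aligned}
$$
The sets $Y_J$ are convex, open in $N$, increasing in $J$, and invariant under translation by $H$.

Let $J$ be admissible. Then $K_J$ misses $\operatorname{cone}C_J+N^\perp$. Indeed, suppose that $u=x+x'$ with $u\in K_J$, $x\in\operatorname{cone}C_J$ and $x'\in N^\perp$. Then $x\in V_i$, so $x\in V_0$, and hence $x'\in V_0\cap N^\perp=\{0\}$. This contradicts $K_J\cap\operatorname{cone}C_J=\emptyset$. Strict separation and scaling now give $y\in Y_J$ with $C_J^\top y\le0$; if $K_J$ is empty, take $y=0$. Thus $Y_J\cap P_J\neq\emptyset$.

Call an admissible $J$ *tight* if $Y_J\cap L_J\ne\emptyset$. By the choice of $c$, every nonempty $L_J$ has dimension $k-i-|J|$. Hence tight sets are candidates, and for each tight $J$ we can choose

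$$
(4.3)\qquad y_J\in Y_J\cap L_J\quad\text{with}\quad y_J\notin L_{J'}\ \text{ for all }J'\supsetneq J .
$$

For the other admissible sets, choose any $y_J\in Y_J\cap P_J$.

Pair each tight $J$ with $U=\{j:(C^\top y_J)_j\le c_j\}$. Suppose that $u\in K_J\cap\operatorname{cone}C_U$. Write $u=C\lambda$ with $\lambda\ge0$ supported on independent columns of $C_U$. Then $M<y_J^\top u\le c^\top\lambda\le M$, which is impossible. This proves (i).

For (ii), fix an admissible $T$. We must find a tight $J\subset T$ with $y_J\in P_T$.

*Step 2: a fixed point.* For $\lambda\in\Lambda(T)$ and $x\ge0$, let $J(\lambda,x)=\{j:\lambda_j>x\}$. The distance from $g$ to the closed cone $\operatorname{cone}C_{J(\lambda,x)}+V_i$ is at most $x\sum_j\|C_j\|$. There are finitely many such cones. So there is $\theta>0$, independent of $\lambda$, such that this distance is zero for $0\le x\le\theta$. These level sets lie in $T$, so they are admissible. Define
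$$\psi(\lambda)=\frac1\theta\int_0^\theta y_{J(\lambda,x)}\,dx .$$
This is a continuous map from $\Lambda(T)$ into the convex hull $D$ of all the points $y_J$.

For $0<\zeta\le1$ and $y\in D$, let $\lambda_\zeta(y)$ be the minimizer over $\Lambda(T)$ of

$$
(4.4)\qquad (c-C^\top y)^\top\lambda+\tfrac{\zeta}{2}\|\lambda\|^2 .
$$

It depends continuously on $y$. Brouwer's theorem gives $y$ and $\lambda$ with $\lambda=\lambda_\zeta(y)$ and $y=\psi(\lambda)$.

If $\lambda_j>\theta$, then $j$ belongs to every level set in the integral, so $(c-C^\top y)_j\ge0$. The linear term of (4.4) is therefore bounded below, uniformly in $\zeta$. Comparison with any one point of $\Lambda(T)$ shows that $\zeta\|\lambda\|^2$ is bounded. Hence $\zeta\lambda\to0$ as $\zeta\to0$.

The optimality conditions of (4.4) give $v\in H$ with
$$\big(c-C^\top(y+v)+\zeta\lambda\big)_j\ge0\qquad(j\in T),$$
and equality holds on $I=\operatorname{supp}\lambda$. Let $\zeta\to0$ along a sequence on which $I$ and the chain of level sets are constant and the weights of the chain converge. Then $v$ converges by (4.2) applied to $I$.

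After discarding zero weights, we obtain admissible sets $J_0\subsetneq\dots\subsetneq J_a\subset T$, a convex combination $y$ of $y_{J_0},\dots,y_{J_a}$ with positive weights, and $v\in H$ such that

$$
(4.5)\qquad y+v\in P_T\cap L_{J_a}.
$$

*Step 3: the chain has one member.* Every $y_{J_l}$ lies in $Y_{J_a}$, and therefore so does $y+v$. Thus $J_a$ is tight, and $y_{J_a}\in L_{J_a}$.

Suppose that $a\ge1$. Remove $y_{J_a}$ from the combination and renormalize. The result still lies in the affine set $L_{J_a}+H$, which is contained in $L_{J_{a-1}}+H$. The same argument then shows that $J_{a-1}$ is tight. Continuing downwards, we find that $y_{J_0}\in L_{J_1}+H$ and that $J_0$ is tight.

Thus $y_{J_0}+v'\in L_{J_1}\subset L_{J_0}$ for some $v'\in H$, while $y_{J_0}\in L_{J_0}$. By (4.2), $v'=0$. This contradicts (4.3).

Hence $a=0$. Both $y=y_{J_0}$ and $y+v$ lie in $L_{J_0}$, so $v=0$. Now (4.5) gives $y_{J_0}\in P_T$. □

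*Proof of Theorem 4.1.* Collect the pairs of Lemma 4.2 over all types. Their number is bounded by Lemma 3.1(iii). For $\delta>0$, assign to $(J,U)$ the rectangle
$$S=\{w\in W:\ w_j\le\delta\ (j\in J),\ \ w_j\ge\delta\ (j\notin U)\},$$
omitting it if it is empty. Given $w\in W$, apply Lemmas 3.1(i) and 4.2(ii) to $T=\{j:w_j\le\delta\}$. This shows that the rectangles cover $W$.

We have $T(S)\subset U$. If $\mu(S)\le t$ held for arbitrarily small $\delta$, then (4.1) and compactness would give a point of $K_J\cap\operatorname{cone}C_U$. So $\mu(S)>t$ for all pairs once $\delta$ is small enough. □

**Remark 4.3.** The rectangles play the role of the cuts in [6]. Theorem 4.1 is an existence statement, and it uses overlaps. Step (ii) of (GOA) asks for disjoint interiors, although its lower bounds remain valid without that condition. We do not settle whether disjoint interiors can attain the same exponent in general. The lower bound below holds with or without overlaps.

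## 5. Lower Bounds

### 5.1. Construction of a block

Let $m>d\ge2$, $e=m-d$ and $0\le s\le d$. Write the polar of a rational cyclic $d$-polytope with $m$ vertices in slack coordinates, scaled so that
$$\Pi=\{\lambda\in\mathbb R^m_+:A\lambda=\bar a\}\subset[0,1]^m,$$
where $A$ has $e$ rows.

Let $\mathcal F$ be a nonempty family of $s$-faces of $\Pi$. Each $F\in\mathcal F$ consists of the points of $\Pi$ supported in a set $I_F$ of size $e+s$. Fix the following data:

- a rational point $x^F\in F$ with support $I_F$;
- the $0$–$1$ indicator vector $w^F$ of $[m]\setminus I_F$;
- a rational $s\times m$ matrix $G$ that is injective on every $F\in\mathcal F$, as a generic matrix is;
- the number $\omega=x_{\min}/(3m)$, where $x_{\min}$ is the least positive entry of the points $x^F$.

A *block* has a probability vector $\pi$ on $\mathcal F$ as its $z$-variable. It has $m$ multipliers $\lambda$ and the slack vector $\sum_F\pi_Fw^F$. With $x(\pi)=\sum_F\pi_Fx^F$, its equations are

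$$
(5.1)\qquad A\lambda=\bar a,\qquad G\lambda=Gx(\pi).
$$

We call $\pi$ *pure* if it is a unit vector.

### 5.2. Sharing equations among blocks

A *group* consists of $m$ blocks $(\pi^{(l)},\lambda^{(l)})$, $l=1,\dots,m$. If $s>0$, we add the $m$ equations

$$
(5.2)\qquad \sum_{l=1}^m\omega^{l}\big(\lambda^{(l)}-x(\pi^{(l)})\big)=0 .
$$

They cost only one unit of rank per block.

**Lemma 5.1.**

(i) *The complementary solutions of a group are exactly the points in which each $\pi^{(l)}$ is pure, concentrated on some $F_l\in\mathcal F$, and $\lambda^{(l)}=x^{F_l}$.*

(ii) *For every $\xi>0$ there is $\varepsilon_0>0$ with the following property. If complementarity is relaxed to $\lambda^\top w\le\varepsilon_0$, then every solution has $\max_F\pi^{(l)}_F\ge1-\xi$ for all $l$.*

*Proof.* (i) The stated points are clearly solutions. Conversely, consider any solution. If $\pi^{(l)}$ is concentrated on $F$, complementarity gives $\lambda^{(l)}\in F$. Then (5.1) gives $\lambda^{(l)}=x^F$.

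Suppose that some block is not pure, and let $l$ be the first such block. Let $T$ be the intersection of the sets $I_F$ with $\pi_F^{(l)}>0$. By complementarity, $\lambda^{(l)}$ is supported in $T$. These sets $I_F$ are distinct and have equal size, so $T$ is a proper subset of each.

If $s=0$, this is impossible, since every point of $\Pi$ has at least $e$ positive entries.

If $s>0$, we have $\sum_{j\notin T}x_j(\pi^{(l)})\ge x_{\min}$. Add the equations (5.2) with index $j\notin T$. Earlier blocks contribute zero, so
$$\omega^lx_{\min}\le m\sum_{l'>l}\omega^{l'}\le2m\,\omega^{l+1}=\tfrac23\,\omega^lx_{\min},$$
a contradiction.

(ii) Without complementarity, the solutions form a compact set. The claim follows from (i) and the continuity of $\lambda^\top w$. □

**Lemma 5.2.** *For $0<\eta<\gamma$, the parameters can be chosen so that a group belongs to $\mathcal C_{m^2}$ and $|\mathcal F|=2^\nu$ for an integer $\nu\ge(\gamma-\eta/2)m$.*

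*Proof.* The feasible set of (2.1) is convex and contains a point with $\alpha>0$. It therefore contains such a point with value above $\gamma-\eta/4$. This value is positive, so $\alpha<1$. For large $m$, put
$$e=\lfloor\alpha m\rfloor,\quad j=\lfloor\beta m\rfloor,\quad a=m-e-j,\quad d=a+j,\quad s=\max\{\lfloor\sigma m\rfloor-1,0\}.$$
Then $j\le a$ and $s\le a$. By (2.2) and Stirling's formula,
$$\log\Phi(m,d,s)\ge\log\left[\binom as\binom{e-1+j}{j}\right]=\big(h(\alpha,\beta)+h(\sigma,\tau)\big)m-o(m).$$
So there are enough faces.

If $s>0$, the group has $m(e+s+1)\le\kappa m^2$ equations. Only $m(s+1)\le\rho m^2$ of them involve $\pi$. If $s=0$, it has $me\le\kappa m^2$ equations, and none involves $\pi$. □

### 5.3. Arbitrary division rules

**Theorem 5.3.** *For every $\eta>0$ there is $\varepsilon>0$ such that, for all large $p$, the class $\mathcal C_p$ contains a linear instance with $0\le f\le f^*=1$ on $Z$ and the following properties. Let $W$ contain all feasible slack vectors.*

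(i) *Every cover of $W$ by polytopes $S\subset W$ with $\mu(S)\ge1-\varepsilon$ has at least $2^{(\gamma-\eta)p}$ members.*

(ii) *Under every division rule, (GOA) started from $W$ solves at least $2^{(\gamma-\eta)p}$ relaxations before its optimality gap is at most $\varepsilon$ or its current iterate is $\varepsilon$-optimal.*

*Proof.* We may assume $\eta<\gamma$. Take $\lfloor p/m^2\rfloor$ independent copies of the group of Lemma 5.2, and let $N$ be the total number of blocks. Give each remaining pair the slack $1$ and a zero column of $C$.

For each block, add a variable $t_l\in[0,1]$ with $t_l\ge\pi^{(l)}_F$ for all $F$. Minimize $f=\frac1N\sum_lt_l$. By Lemma 5.1(i), there are exactly $2^{\nu N}$ feasible points, and each has value $1$.

Suppose that $S$ contains the slack vectors of two feasible points that differ in $D$ blocks. Both points are feasible in (4.1), and so is their midpoint. At the midpoint we can lower $t_l$ to $1/2$ in those $D$ blocks. Thus $\mu(S)\le1-D/(2N)$.

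Consequently, if $\mu(S)\ge1-\xi$ with $0<\xi<1/4$, the number of feasible points with slack vector in $S$ is at most
$$\sum_{D\le2\xi N}\binom ND2^{\nu D}\le2^{(h(2\xi,1-2\xi)+2\xi\nu)N}.$$
Fix $\xi$, independently of $p$, so that this is at most $2^{\eta p/4}$. We have $\nu N\ge(\gamma-\eta/2)(p-m^2)$. For large $p$, a cover by such polytopes therefore has at least $2^{(\gamma-\eta)p}$ members.

Take $\varepsilon_0$ from Lemma 5.1(ii), and put $\varepsilon=\min\{\xi,\varepsilon_0\}$. This proves (i).

For (ii), recall that the list kept by (GOA) covers $W$. The current lower bound is the least $\mu(S)$ in the list, and it equals $f$ at the current iterate. If the gap is at most $\varepsilon$, this bound is at least $1-\xi$. If the iterate has $\lambda^\top w\le\varepsilon$, Lemma 5.1(ii) gives $t_l\ge1-\xi$ for all $l$, with the same conclusion. In both cases the preceding count applies to the list. □

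### 5.4. Arbitrary algorithms

SETH [7] asserts that for every $\delta>0$ there is $\Delta\ge3$ such that satisfiability of formulas with $n$ variables and clauses of length at most $\Delta$ cannot be decided deterministically in time $O(2^{(1-\delta)n})$.

**Theorem 5.4.** *Assume SETH. For every $\eta>0$ there is $\varepsilon>0$ such that no deterministic algorithm finds an $\varepsilon$-optimal solution of every feasible linear instance in $\mathcal C_p$ in time $2^{(\gamma-\eta)p}$ times a polynomial in the input length.*

*Proof.* Assume $\eta<\gamma$, and take the group of Lemma 5.2. Choose $\delta>0$ with $(\gamma-\eta)/(\gamma-\eta/2)<1-\delta$, and let $\Delta$ be given by SETH. Let $\varepsilon$ be the number $\varepsilon_0$ of Lemma 5.1(ii) for $\xi=1/(2\Delta)$.

Given a formula with $n$ variables, take $\lceil n/(m\nu)\rceil$ groups. Then
$$p\le \frac{n}{\gamma-\eta/2}+m^2.$$
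Label $\mathcal F$ by $\{0,1\}^\nu$, and assign each Boolean variable to its own bit of a block. Represent a literal by the sum of $\pi^{(l)}_F$ over the labels that make it true.

Add a variable $t\in[0,1]$. For every clause, require that $t$ plus the sum of its literals be at least $1$. Minimize $t$. These constraints belong to $Z$, so we have a feasible linear instance in $\mathcal C_p$ of polynomial size.

If the formula is satisfiable, then $f^*=0$, and every $\varepsilon$-optimal point has $t=0$.

Suppose that it is unsatisfiable. At an $\varepsilon$-optimal point, each block puts weight at least $1-\xi$ on one label. The assignment given by these labels falsifies a clause. Each literal of that clause has value at most $\xi$, so $t\ge1/2$.

The supposed algorithm would therefore decide satisfiability in time $O(2^{(1-\delta)n})$, a contradiction. □

## 6. Illustrative Example and Numerical Values

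A small block shows why (5.2) is needed. Let $\Pi$ be the triangle $\{\lambda\in\mathbb R^3_+:\lambda_1+\lambda_2+\lambda_3=1\}$. Let $\mathcal F$ consist of its three edges, let $x^F$ be their midpoints, and put $G\lambda=\lambda_2+2\lambda_3$.

Give weight $1/2$ to each of the edges with supports $\{1,2\}$ and $\{2,3\}$. Then
$$x(\pi)=(\tfrac14,\tfrac12,\tfrac14),\qquad w=(\tfrac12,0,\tfrac12).$$
The vector $\lambda=(0,1,0)$ satisfies (5.1) and is complementary to $w$. So the block alone has a feasible point that is not pure.

Its residual is $\lambda-x(\pi)=(-\frac14,\frac12,-\frac14)$. If this is the first block that is not pure, later blocks cannot cancel the residual in (5.2), where $\omega=1/18$. A group of three blocks thus has exactly $27$ feasible points.

Table 1 gives values of the base from Proposition 2.2(ii).

**Table 1.** The base $2^\gamma$ for $\kappa\ge1/2$, rounded to three decimals.

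| $\rho$ | $0$ | $0.01$ | $0.05$ | $0.10$ | $\ge1/6$ |
|---|---|---|---|---|---|
| $2^\gamma$ | 1.618 | 1.689 | 1.847 | 1.954 | 2 |
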